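# Pairwise Grouping Minimizes the Number of Channels for Many Sources with Three, or Typical, Age of Information Constraint Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum number of channels $K^\star$ that keeps the age of information (AoI) of every source below its constraint. Suppose that the constraints take $v$ distinct values $u_1,\dots,u_v$, that each $u_j$ is shared by at least $(v-2)(u_j-1)$ sources, and that the total load is $\rho$. We prove that $K^\star$ is the least integer $K$ for which $K-\rho$ is a nonnegative integer combination of the numbers $1/\operatorname{lcm}(u_i,u_j)$, in two cases: 1) for every set of three values; 2) for every fixed $v$ and all but a vanishing fraction of the $v$-element subsets of $\{1,\dots,D\}$, as $D\to\infty$. In both cases the optimum is attained by placing at most two values on each channel. For fixed $v$ it is computable in time polynomial in the binary length of the values and their multiplicities. The lower bound uses stable matchings in the first case, and an approximate decomposition of schedulers into pairs in the second. Examples show that the formula can fail for four values, and can fail when there are too few sources.

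## I. Introduction

A monitoring system is useful only while its information is fresh. Freshness is commonly measured by the age of information (AoI) [2], and a hard bound $d_n$ on the AoI of source $n$ forces that source to transmit at least once in every $d_n$ slots [3], [4]. The basic dimensioning question is how many channels such constraints require. This is the windows scheduling problem [5], called pinwheel scheduling when there is one channel [6].

The load $\rho=\sum_n 1/d_n$ gives the bound $K^\star\ge\lceil\rho\rceil$, and $\rho+O(\log(2+\rho))$ channels always suffice [5]. The exact optimum is much harder to find. Even for one channel, feasibility is NP-hard [10] and in fact PSPACE-complete [11]. Apart from enumerations for a few sources [12], the exact formulas that we know concern families in which the load bound is attained. These include two values on one channel [7] and consecutively divisible constraints [4]. For three values on one channel, Lin and Lin [8] proved that load $5/6$ suffices, and Kawamura [9] extended this to any number of values. Fetik [13] recently obtained new infeasible instances by counting surplus transmissions in overlapping windows.

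Our starting point is the work of Wang, Sun, Sun, Zhou and Niu [1]. They consider many sources with few distinct constraint values, divide the sources into groups, and give each group its own channels. They prove optimality for one harmonic family of constraints, and for two such families of integer total load. In other cases they search for a grouping heuristically. This leaves two questions. Does grouping lose anything against an unrestricted scheduler? And what is the optimum when the load bound cannot be attained?

We answer both questions for the sets of values described below. Our contributions are as follows.

- We determine the best scheduler that puts at most two values on each channel, provided that each value $u_j$ has at least $(v-2)(u_j-1)$ sources. Its number of channels $K_{\mathrm P}$ is the solution of a Frobenius coin problem with coins $1/\operatorname{lcm}(u_i,u_j)$ (Theorem 1).
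- We prove that no scheduler uses fewer than $K_{\mathrm P}$ channels if there are three values. The same holds for any number of values that all divide one of three among them (Theorem 2). This lower bound needs no assumption on the multiplicities, so it also applies to one channel.
- For every fixed $v$, we prove the same lower bound for asymptotically almost all sets of $v$ values, simultaneously for all multiplicities (Theorem 3).

Together these give an exact formula and, for fixed $v$, a polynomial-time algorithm (Theorem 4). The conclusion resembles the theorem of Lam and Leung [15] on vanishing sums of roots of unity. An arbitrary solution need not split into elementary ones, yet its weight lies in the semigroup that they generate.

Section II gives the model and Section III formulates the problem. Section IV constructs the scheduler. Sections V and VI prove the lower bounds. Section VII gives examples and counterexamples, and Section VIII concludes.

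## II. System Model

We use the model of [1]. Time is slotted, and $N$ sources report to a fusion center over $K$ reliable channels. Each channel carries one transmission per slot, and a source may change channels freely. Let $U_n(t)=1$ if source $n$ transmits in slot $t$, and $U_n(t)=0$ otherwise. Its AoI starts at $A_n(1)=1$ and evolves as

$$A_n(t+1)=\begin{cases}1,&U_n(t)=1,\\ A_n(t)+1,&U_n(t)=0.\end{cases}$$

We call $K$ *feasible* if some scheduler on $K$ channels keeps $A_n(t)\le d_n$ for all $n$ and $t$, where the $d_n$ are positive integers. The least feasible $K$ is $K^\star$.

There are finitely many admissible age vectors, so every feasible $K$ admits a cyclic scheduler [6], [1, Lemma 2]. We extend cyclic schedulers to all $t\in\mathbb Z$. The constraint then says that source $n$ transmits in every window of $d_n$ consecutive slots. Throughout, $\mathbb N=\{0,1,2,\dots\}$.

## III. Problem Formulation and Analysis

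An instance consists of a *menu* $\boldsymbol u=(u_1,\dots,u_v)$ of $v\ge2$ distinct positive integers and multiplicities $\boldsymbol o\in\mathbb N^v$. Class $j$ consists of $o_j$ sources with constraint $u_j$. Put

$$\alpha_j=\frac{o_j}{u_j},\qquad \rho=\sum_j\alpha_j,\qquad g_{ij}=\gcd(u_i,u_j),\qquad L_{ij}=\operatorname{lcm}(u_i,u_j).$$

Let $L$ be the least common multiple of all the $u_j$, and $M$ that of all the $g_{ij}$ with $i\ne j$. The *slack* of $K$ channels is $s=K-\rho\in L^{-1}\mathbb Z$.

**Definition 1.** A value is *maximal* if it divides no other value of the menu. An instance is *populated* if $o_j\ge(v-2)(u_j-1)$ for every maximal $u_j$.

For three values, one channel's worth of sources in each class is enough.

**Definition 2.** A scheduler is *pairwise* if each source stays on one channel and each channel serves at most two classes. Define

$$\mathcal S(\boldsymbol u)=\Big\{\sum_{i<j}\frac{c_{ij}}{L_{ij}}:\ c_{ij}\in\mathbb N\Big\},\qquad K_{\mathrm P}=\min\{K\in\mathbb Z:\ K-\rho\in\mathcal S(\boldsymbol u)\}. \tag{1}$$

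The minimum exists because $K=\sum_j\lceil\alpha_j\rceil$ qualifies. On a channel that serves classes $i$ and $j$, one minus the load belongs to $L_{ij}^{-1}\mathbb N$. Hence every pairwise scheduler uses at least $K_{\mathrm P}$ channels. We ask when this bound holds for all schedulers.

**Definition 3.** A menu is *exact* if $K-\rho\in\mathcal S(\boldsymbol u)$ for every $\boldsymbol o\in\mathbb N^v$ and every feasible $K$.

The lower bounds use only the following description of a scheduler.

**Lemma 1.** *If $K$ is feasible with slack $s$, there are functions $Y_1,\dots,Y_v:\mathbb Z\to\mathbb R$ with periodic increments and $Y_j(0)=0$ such that, for all $t$ and $j$,*

$$\sum_jY_j(t)=st,\qquad Y_j(t)\equiv-\alpha_jt\pmod 1,\qquad Y_j(t+u_j)-Y_j(t)\in\mathbb N. \tag{2}$$

*Proof.* Take a cyclic scheduler and credit every idle channel slot to class 1. Let $X_j(0)=0$, and let $X_j(t)-X_j(t-1)$ be the number of channels credited to class $j$ in slot $t$. Then $\sum_jX_j(t)=Kt$ and $X_j(t+u_j)-X_j(t)\ge o_j$. Put $Y_j(t)=X_j(t)-\alpha_jt$. ∎

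**Lemma 2.** *A menu is exact if it has at most two maximal values, or if its maximal values form an exact menu.*

*Proof.* In the first case some $L_{ij}$ equals $L$, so $\mathcal S(\boldsymbol u)=L^{-1}\mathbb N$ contains every nonnegative slack. In the second case, let $u_i$ divide the maximal value $u_j$. Replace each source of class $i$ by $u_j/u_i$ sources of class $j$, which use its transmissions in turn. This preserves the load and the feasibility of $K$. Repeating it leaves only maximal values. ∎

## IV. Pairwise Grouping Scheduler

We first recall the two-value theorem of Holte, Rosier, Tulchinsky and Varvel [7]. The short proof uses complementary Beatty sequences, as in [9].

**Lemma 3.** *Two classes of total load at most one can share one channel.*

*Proof.* Let the constraints be $u,u'$ and the loads be $\beta,\beta'$. Give the first class the slots $t$ with $\lfloor\beta t\rfloor>\lfloor\beta(t-1)\rfloor$, and give the second class the rest. Every window of length $u$ contains $u\beta$ slots of the first class. Every window of length $u'$ contains at most $\lceil u'\beta\rceil\le u'-u'\beta'$ of them. Serving each class in round-robin order meets all constraints. ∎

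**Theorem 1.** *Suppose that the instance is populated and $K-\rho\in\mathcal S(\boldsymbol u)$. Then there is a pairwise scheduler on $K$ channels in which at most $\binom v2$ channels serve two classes.*

*Proof.* Suppose first that $v\ge3$ and that some $u_i$ divides a different, maximal value $u_j$. Give class $i$ its own $\lceil\alpha_i\rceil$ channels. Fill the last of them to load one with $u_j(\lceil\alpha_i\rceil-\alpha_i)\le u_j-1$ sources of class $j$, using Lemma 3. Remove these channels and sources, and remove $u_i$ from the menu. The remaining instance is populated and has the same slack. It also has the same set $\mathcal S$, since every $1/L_{ik}$ is an integer multiple of a remaining generator. By induction we may therefore assume that $o_j\ge(v-2)(u_j-1)$ for all $j$.

Write $K-\rho=\sum_{i<j}\sigma_{ij}$ with $\sigma_{ij}\in L_{ij}^{-1}\mathbb N$. We claim that there are $\beta_{ij}\in u_i^{-1}\mathbb Z\cap[0,1)$, for $i\ne j$, with

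$$\beta_{ij}+\beta_{ji}\equiv-\sigma_{ij},\qquad \sum_{j\ne i}\beta_{ij}\equiv\alpha_i\pmod 1. \tag{3}$$

Bézout's identity gives a solution of the first set of congruences. Its errors in the second set are $\gamma_i=\alpha_i-\sum_j\beta_{ij}\in u_i^{-1}\mathbb Z/\mathbb Z$, and they sum to zero in $\mathbb Q/\mathbb Z$. We correct them one prime $p$ at a time. Choose $m$ such that $u_m$ is divisible by the highest power of $p$. For each $i\ne m$, add the $p$-primary part of $\gamma_i$ to $\beta_{im}$ and subtract it from $\beta_{mi}$. This part lies in $g_{im}^{-1}\mathbb Z/\mathbb Z$, so both changes are allowed. They preserve the first set of congruences and remove the $p$-primary part of every error. This proves the claim.

The number $n_i=\alpha_i-\sum_j\beta_{ij}$ is an integer, and

$$n_i\ge(v-2)(1-1/u_i)-(v-1)(1-1/u_i)>-1.$$

Hence $n_i\ge0$. Fill $n_i$ channels with class $i$ alone. For each $i<j$, form a group of $u_i\beta_{ij}$ sources of class $i$ and $u_j\beta_{ji}$ sources of class $j$. If its load lies in $(0,1]$, apply Lemma 3. If its load exceeds one, give each of its two classes a channel. The group uses $\lceil\beta_{ij}+\beta_{ji}\rceil$ channels, which is at most the integer $\beta_{ij}+\beta_{ji}+\sigma_{ij}$. The total is at most $\rho+\sum\sigma_{ij}=K$. ∎

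## V. Optimality for Three Values

We shall turn a scheduler for three values into a tiling of the integers by trapezoids. Let $[p]$ be the indicator function of $\{0,\dots,p-1\}$, and let $*$ denote convolution.

**Lemma 4.** *Let $(t_i,p_i,q_i)$ be a family of triples of integers with $p_i,q_i\ge1$. Suppose that it is invariant under a shift of all the $t_i$ by some period $C$, and has finitely many members per period. If*

$$\sum_i([p_i]*[q_i])(t-t_i)=m\quad\text{for all }t\in\mathbb Z,$$

*then $m$ is a nonnegative integer combination of the $p_i$ and $q_i$.*

*Proof.* Call each member a *piece*. Its *bottom* is $B_i=\{t_i,\dots,t_i+p_i-1\}$ and its *top* is $B_i'=B_i+q_i$. Then

$$([p_i]*[q_i])(t-t_i)=|\{x\in B_i:x\le t\}|-|\{x\in B'_i:x\le t\}|. \tag{4}$$

Taking differences in $t$ shows that each integer $x$ lies in the same number $\mu(x)$ of bottoms and of tops.

*Making $\mu$ constant.* Replace $C$ by a multiple, so that $C>m+1$. For every $x\in\mathbb Z$, add $\mu(x)$ dummy pieces with bottom and top equal to $\{x+1,\dots,x+C-1\}$. These have $p=C-1$ and $q=0$, and they contribute zero in (4). Now every integer lies in exactly $\ell=\sum_{x=0}^{C-1}\mu(x)$ bottoms and $\ell$ tops. We may assume $\ell>0$.

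Between any two consecutive integers, as many bottoms end as begin. Linking them divides the bottoms into $\ell$ partitions of $\mathbb Z$, which we call *bottom lines*. In the same way we obtain $\ell$ *top lines*. Every piece lies on one line of each kind.

*A stable matching.* We claim that there is a set $J$ of $\ell$ pieces, one on each line, with the following property:

> If a piece is earlier than the member of $J$ on its top line, then it is also earlier than the member of $J$ on its bottom line.

We run the deferred acceptance procedure of Gale and Shapley [14] on the pieces with $t_i\ge0$. Each top line offers its pieces from earliest to latest, making a new offer whenever none of its pieces is held. Each bottom line holds the latest of the pieces offered on it so far.

Suppose that the procedure never stops. Let $\mathcal T$ be the set of top lines that make infinitely many offers, and $\mathcal B$ the set of bottom lines that receive infinitely many. Eventually each line of $\mathcal B$ holds a piece from a different line of $\mathcal T$, while a further line of $\mathcal T$ is about to make an offer. Thus $|\mathcal T|>|\mathcal B|$. However, all but finitely many pieces with $t_i\ge0$ on lines of $\mathcal T$ lie on lines of $\mathcal B$. On any line, the pieces with $0\le t_i\le n$ have total width $n+O(1)$. Letting $n\to\infty$ gives $|\mathcal T|\le|\mathcal B|$, a contradiction.

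So the procedure stops, and the held pieces form a set $J$ with one piece on each line. Consider a piece that is earlier than $J$ on its top line. Either it was offered and rejected, or it has $t_i<0$. In both cases it is earlier than $J$ on its bottom line. This proves the claim.

*Counting.* Choose an integer cut on each line. For a piece $i$, let $b(i)$ and $b'(i)$ be the cuts on its bottom and top lines. Consider the finite sum

$$\Theta=\sum_i\Big(|\{x\in B_i:x<b(i)\}|-|\{x\in B_i':x<b'(i)\}|\Big).$$

If all cuts coincide, (4) gives $\Theta=m$. Raising a bottom cut by one increases $\Theta$ by one, and raising a top cut by one decreases it by one. Now cut every line at the left endpoint of its member of $J$. Then

$$m=\Theta+\sum_{j\in J}q_j .$$

By the property of $J$, each term of $\Theta$ is $0$ or $p_i$. No dummy piece can contribute its width, since $C-1>m$. The displayed equation is the required representation. ∎

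**Theorem 2.** *Every menu with at most three maximal values is exact.*

*Proof.* By Lemma 2 we may assume $v=3$. Put $a_j=\operatorname{lcm}(u_j,M)/M$. Suppose that a prime has exponents $x\le y\le z$ in the three values. Its exponent in $M$ is $y$, and its exponents in the $a_j$ are $0,0,z-y$. Hence

$$Ma_ia_j=L_{ij}\qquad(i\ne j). \tag{5}$$

Take the functions of Lemma 1 and put

$$z_j(t)=Y_j(Mt)-Y_j(Mt-M),\qquad e_j=[a_j]*z_j .$$

Then $z_1+z_2+z_3=Ms$. Also $e_j(t)=Y_j(Mt)-Y_j(Mt-Ma_j)$, which is periodic and lies in $\mathbb N$ because $u_j\mid Ma_j$. Convolving the identity for the $z_j$ with $[a_1]*[a_2]*[a_3]$ gives

$$e_1*[a_2]*[a_3]+e_2*[a_1]*[a_3]+e_3*[a_1]*[a_2]=Ms\,a_1a_2a_3 .$$

By Lemma 4, $Ms\,a_1a_2a_3=c_1a_1+c_2a_2+c_3a_3$ with $c_j\in\mathbb N$. By (5),

$$s=\frac{c_1}{L_{23}}+\frac{c_2}{L_{13}}+\frac{c_3}{L_{12}}\in\mathcal S(\boldsymbol u).\qquad∎$$

## VI. Optimality for Typical Values

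In Subsections A–C we assume $v\ge4$. We treat small and large slack separately, using the following two parameters of a menu.

**Definition 4.** An integer $T\ge\max_ju_j$ is a *mixing time* if, for all distinct $i,j,k$, every multiple of $\gcd(u_i,u_j,u_k)$ is congruent modulo $u_k$ to some $n_iu_i+n_ju_j$ with $n_i,n_j\in\mathbb Z$ and $|n_iu_i|,|n_ju_j|\le T$.

**Definition 5.** The *spread* $\delta(\boldsymbol u)$ is the least value of $\max r_{ij}-\min r_{ij}$ over all nonconstant vectors $(r_{ij})$, indexed by unordered pairs, with $r_{ij}\in L_{ij}\mathbb Z$.

We show that a feasible slack lies in $\mathcal S(\boldsymbol u)$ if it is small compared with $1/T$, or large compared with $1/\delta$. For a typical menu these two ranges overlap.

### A. Small Slack

The first lemma is a variant of the stability theorem for functions whose higher differences are nearly trivial; see [16]. For a function $F$ from a finite group to the unit circle, write $\partial_hF(x)=F(x+h)\overline{F(x)}$, and let $\|\cdot\|_1$ denote mean absolute value.

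**Lemma 5.** *Let $H$ be a finite cyclic group with generator $\gamma$, and let $F$ map $H$ to the unit circle. Suppose that*

$$\|\partial_\gamma F-1\|_1\le\eta,\qquad\|\partial_{h_1}\cdots\partial_{h_r}F-1\|_1\le\eta\quad\text{for all }h_1,\dots,h_r\in H .$$

*Then $\|F-\lambda\chi\|_1=O_r(\eta)$ for a character $\chi$ and a constant $\lambda$ with $|\lambda|=1$.*

*Proof.* We may assume that $\eta$ is small. We use induction on $r$, the case $r=0$ being trivial. Each $\partial_hF$ satisfies the hypotheses with $r-1$ and $2\eta$. It is therefore within $O(\eta)$ of some $\lambda_h\chi_h$.

Unimodular multiples of distinct characters are at distance at least one. The identity $\partial_{h+h'}F(x)=\partial_hF(x+h')\,\partial_{h'}F(x)$ thus gives $\chi_{h+h'}=\chi_h\chi_{h'}$. Moreover $\|\partial_\gamma\partial_hF-1\|_1\le2\eta$, so $|\chi_h(\gamma)-1|=O(\eta)$. The numbers $\chi_h(\gamma)$ form a subgroup of the circle lying close to 1, so they all equal 1. Every $\chi_h$ is therefore trivial, and

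$$\|F(\cdot+h)-\lambda_hF\|_1=O(\eta)\quad\text{for all }h. \tag{6}$$

By Parseval's identity and (6),

$$\max_\chi|\widehat F(\chi)|^2\ge\sum_\chi|\widehat F(\chi)|^4=\mathbb E_h|\mathbb E_x\partial_hF(x)|^2\ge\tfrac12 .$$

Take the Fourier coefficient of (6) at a maximizing $\chi$. This gives $|\lambda_h-\chi(h)|=O(\eta)$. Hence $G=F\overline\chi$ satisfies $\mathbb E_{x,y}|G(x)-G(y)|=O(\eta)$, and we can take $\lambda=G(y)$ for a suitable $y$. ∎

**Lemma 6.** *For every $v\ge4$ and $M_0$ there is $\varepsilon_0>0$ with the following property. If $M\le M_0$, $T$ is a mixing time, and $K$ is feasible with slack $s\le\varepsilon_0/T$, then $s\in\mathcal S(\boldsymbol u)$.*

*Proof.* Assume $s>0$ and put $\varepsilon=sT$. Implied constants depend only on $v$ and $M_0$, and we take $\varepsilon_0$ small in terms of them. Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, and $\Delta_hF(t)=F(t+h)-F(t)$. An *$i$-step* is a multiple of $u_i$ of size $O(T)$.

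For a function on $g\mathbb Z$, where $g\mid M$, define

$$\|F\|=\frac1T\sum_{t}\Big(1+\frac{|t|}T\Big)^{-3}|F(t)|,$$

and write $F\approx G$ if $\|F-G\|=O(\varepsilon)$. A shift by $O(T)$ changes this norm by at most a constant factor. For a function of period $O(T)$, the norm is comparable to the mean of $|F|$.

*Step 1: Freezing the scheduler.* Take the $Y_j$ of Lemma 1. Let $s_j$ be the mean increment of $Y_j$, so that $s_j\ge0$ and $\sum s_j=s$. Define

$$f_j(t)=Y_j(t\bmod u_j),\qquad E(t)=st-\sum_jf_j(t)=\sum_j\big(Y_j(t)-f_j(t)\big).$$

The function $f_j$ has period $u_j$, and $f_j(t)\equiv-\alpha_jt\pmod1$. By (2), each $Y_j(t)-f_j(t)$ is nonnegative for $t\ge0$ and nonpositive for $t<0$. Hence

$$E(t)\ge0\ \ (t\ge0),\qquad E(t)\le0\ \ (t<0). \tag{7}$$

If the time origin is a uniformly random slot of the cycle, then $Y_j(t)-f_j(t)$ has expectation $s_j\,(t-(t\bmod u_j))$. So $\mathbb E|E(t)|\le s(|t|+T)$, and we may fix an origin for which $\|E\|=O(\varepsilon)$. Since also $\|st\|=O(\varepsilon)$,

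$$f_1+\dots+f_v\approx0. \tag{8}$$

*Step 2: Decomposing into pairs.* This step is an approximate form of the Hoeffding decomposition [20]. For each pair $\{i,j\}$ and each $k\notin\{i,j\}$, fix one representation $n_iu_i+n_ju_j$ from Definition 4 for each residue that it covers. Choose one of these uniformly at random, independently for different $(\{i,j\},k)$. Let $h_i$ be the sum of all the chosen terms $n_iu_i$.

Then $h_i$ is a random $i$-step. Moreover, $h_i+h_j$ is uniform modulo $u_k$ on the multiples of $\gcd(u_i,u_j,u_k)$. Therefore

$$\psi_{ij}=\sum_{k\ne i,j}\mathbb Ef_k(\cdot+h_i+h_j)$$

has period $g_{ij}$, and

$$\phi_{ij}=\mathbb Ef_i(\cdot+h_j)+\psi_{ij}$$

has period $u_i$. Averaging (8) over the shift $h_i+h_j$ gives $\phi_{ij}\approx-\mathbb Ef_j(\cdot+h_i)$. Averaging it over $h_i$ gives $f_i\approx-\sum_{j\ne i}\mathbb Ef_j(\cdot+h_i)$. Consequently,

$$f_i\approx\sum_{j\ne i}\phi_{ij},\qquad\phi_{ij}+\phi_{ji}\approx\psi_{ij}. \tag{9}$$

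Both $\phi_{ji}$ and $\psi_{ij}$ have period $u_j$, so

$$\Delta_h\phi_{ij}\approx0\quad\text{for every $j$-step }h. \tag{10}$$

*Step 3: Finding the coins.* Fix $i\ne j$. For each $k\ne i,j$ choose a $k$-step, and apply the corresponding $v-2$ differences to the first relation in (9). Since $v-2\ge2$ and $f_i$ is linear modulo one, the left side becomes integer-valued. By (10), every term on the right except $\phi_{ij}$ becomes $\approx0$. So this iterated difference of $\phi_{ij}$ is $\approx$ an integer-valued function.

By (10) again, the same holds after adding a $j$-step to each shift. By Definition 4, the shifts can then be arbitrary elements of $H=g_{ij}\mathbb Z/u_i\mathbb Z$. This group is generated by $u_j$. Thus Lemma 5 applies on $H$ to $\exp(2\pi\sqrt{-1}\,\phi_{ij})$, with $\gamma=u_j$ and $\eta=O(\varepsilon)$. It gives $\beta_{ij}\in u_i^{-1}\mathbb Z$ and $\kappa_{ij}\in\mathbb R$ such that

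$$\langle\phi_{ij}(t)+\beta_{ij}t-\kappa_{ij}\rangle\approx0\quad\text{on }g_{ij}\mathbb Z. \tag{11}$$

We use the following observation. If $\langle\theta t+\kappa\rangle\approx0$ on $g\mathbb Z$, then $\langle\theta g\rangle=O(\varepsilon/T)$. Indeed, taking differences gives $\langle n\theta g\rangle=O(\varepsilon)$ for all $1\le n\le T$. For small $\varepsilon$ this forces $\langle T\theta g\rangle=T\langle\theta g\rangle$.

The function $\psi_{ij}$ is constant on $g_{ij}\mathbb Z$. The second relation in (9), together with (11) and the observation, gives numbers $\sigma_{ij}=\sigma_{ji}=O(\varepsilon/T)$ with

$$\sigma_{ij}\equiv-\beta_{ij}-\beta_{ji}\pmod{1/g_{ij}}. \tag{12}$$

In particular, $\sigma_{ij}\in L_{ij}^{-1}\mathbb Z$. On $M\mathbb Z$, the first relation in (9) similarly gives $\langle M(\alpha_i-\sum_j\beta_{ij})\rangle=O(\varepsilon/T)$. This distance is a multiple of $1/u_i\ge1/T$, so it is zero. Thus

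$$\alpha_i\equiv\sum_{j\ne i}\beta_{ij}\pmod{1/M}. \tag{13}$$

Summing (13) and using (12), we get $s\equiv\sum_{i<j}\sigma_{ij}\pmod{1/M}$. Both sides are $O(\varepsilon)$, so

$$s=\sum_{i<j}\sigma_{ij}.$$

It remains to prove that every $\sigma_{ij}$ is nonnegative. By symmetry we consider $\sigma_{12}$.

*Step 4: A local estimate.* From now on all functions are restricted to $M\mathbb Z$. Let

$$W=MT,\qquad I=M\mathbb Z\cap[-W,W),\qquad w_j=\operatorname{lcm}(u_j,M)\le W .$$

Let $\xi_j$ be independent and uniform on $w_j\mathbb Z\cap[-2W,2W]$. Define

$$\|F\|_*=\max_{t\in I}\mathbb E|F(t+\xi_1+\xi_2)| .$$

We claim that

$$\|G\|_*=O(\|G\|)\quad\text{if }G=\sum_{k\ge3}G_k\text{ and each $G_k$ has period }w_k. \tag{14}$$

First, $\xi_1+\xi_2$ takes each residue modulo $u_k$ with probability $O(1/u_k)$, for $k\ge3$. To see this, take the pairs $(\xi_1,\xi_2)$ with a given residue, and add to them the pairs $(n_1u_1,n_2u_2)$ fixed in Step 2 for the modulus $u_k$. There are at least $u_k/M$ of the latter. The resulting pairs are distinct, and they lie in a set of $O(T^2/(u_1u_2))$ pairs. The number of possible values of $(\xi_1,\xi_2)$ is of this same order, which proves the estimate.

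Each value of $\xi_k$ has probability $O(u_k/T)$. Hence each value of $\xi_1+\xi_2+\xi_k$ has probability $O(1/T)$. Writing $G=G(\cdot+\xi_k)-\Delta_{\xi_k}G$, we obtain

$$\|G\|_*\le O(\|G\|)+\mathbb E\|\Delta_{\xi_k}G\|_* .$$

The difference removes the summand $G_k$ and has norm $O(\|G\|)$. Induction on the number of nonzero summands proves (14).

Call the nonempty intersections of $I$ with residue classes modulo $w_1$ *rows*, and those with residue classes modulo $w_2$ *columns*. The average of a nonnegative function $F$ over the row of $t$ is at most $5\,\mathbb EF(t+\xi_1)$. The analogous bound holds for columns. At least a third of each row or column is nonnegative, and at least a third is negative.

*Step 5: Removing the other classes.* Put

$$\Psi=\sum_{k\ge3}f_k,\qquad\Phi_i=\sum_{k\ge3}\phi_{ki}\quad(i=1,2).$$

All the $\psi_{kl}$ are constant on $M\mathbb Z$. By (9) and (14), there is a constant $\kappa$ with

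$$\|\Psi-\Phi_1-\Phi_2-\kappa\|_*=O(\varepsilon). \tag{15}$$

By (10) and (14), $\|\Delta_h\Phi_1\|_*=O(\varepsilon)$ for every possible value $h$ of $\xi_1$. So if $\overline\Phi_1(t)$ is the average of $\Phi_1$ over the row of $t$, then

$$\|1_I(\Phi_1-\overline\Phi_1)\|_*=O(\varepsilon). \tag{16}$$

By (12) and (13),

$$-\sum_{k\ge3}\beta_{k1}\equiv\alpha_1-\beta_{12}+\sum_{k\ge3}\sigma_{1k}\pmod{1/M},$$

and $\sigma_{1k}t=O(\varepsilon)$ for $t=O(T)$. Apply (14) to each of the functions in (11) that belong to $\phi_{k1}$, $k\ge3$. We obtain a constant $\kappa_1$ with

$$\big\|\langle\Phi_1(t)-\kappa_1-(\alpha_1-\beta_{12})t\rangle\big\|_*=O(\varepsilon). \tag{17}$$

The coset $\kappa_1+(\alpha_1-\beta_{12})t+\mathbb Z$ depends only on the row of $t$. For each row, let $P_1$ be a point of this coset nearest to $\overline\Phi_1$. By (16) and (17), $\|1_I(\Phi_1-P_1)\|_*=O(\varepsilon)$. In the same way we find $P_2$, constant on columns, with values in $\kappa_2+(\alpha_2-\beta_{21})t+\mathbb Z$ and $\|1_I(\Phi_2-P_2)\|_*=O(\varepsilon)$.

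For $t\in I$, consider

$$Z(t)=\Psi(t)-P_1(t)-P_2(t)-(s-\sigma_{12})t .$$

Modulo one we have $\Psi(t)-st\equiv(\alpha_1+\alpha_2)t$. With (12), this gives $Z(t)\equiv-\kappa_1-\kappa_2\pmod1$. On the other hand, (15) and the estimates for $P_1,P_2$ give $\|1_I(Z-\kappa)\|_*=O(\varepsilon)$.

Let $z_0$ be a point of $-\kappa_1-\kappa_2+\mathbb Z$ nearest to $\kappa$, and let $B=\{t\in I:Z(t)\ne z_0\}$. On $B$ we have $|Z-\kappa|\ge1/2$, so $\|1_B\|_*=O(\varepsilon)$. For $t\in I\setminus B$ we have the exact identity

$$E(t)=\sigma_{12}t-F_1(t)-F_2(t), \tag{18}$$

where $F_1=f_1+P_1+z_0$ is constant on rows and $F_2=f_2+P_2$ is constant on columns.

*Step 6: The sign.* Call a row or column *clean* if at most a tenth of its points lie in $B$. In any row, Markov's inequality bounds the fraction of points whose column is not clean by $250\|1_B\|_*<1/10$. The same holds with rows and columns exchanged. In particular, clean rows exist.

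Suppose that $\sigma_{12}<0$. Choose a clean row on which $F_1$ is largest. Since $1/3>1/10+1/10$, it contains a point $t\ge0$ outside $B$ whose column is clean. For the same reason, that column contains a point $t'<0$ outside $B$ whose row is clean. By (7) and (18),

$$F_1(t)+F_2(t)\le\sigma_{12}t\le0<\sigma_{12}t'\le F_1(t')+F_2(t').$$

As $F_2(t)=F_2(t')$, we get $F_1(t')>F_1(t)$. This contradicts the choice of the row. Hence $\sigma_{12}\ge0$. ∎

### B. Large Slack

We use Khinchine's flatness theorem [17]. If a convex body in $\mathbb R^n$ contains no point of $\mathbb Z^n$, then its width along some nonzero integer linear functional is at most a constant depending only on $n$.

**Lemma 7.** *There is a constant $C_v$ such that every $s\in L^{-1}\mathbb Z$ with $s\,\delta(\boldsymbol u)>C_v$ lies in $\mathcal S(\boldsymbol u)$.*

*Proof.* Let $\Gamma=\prod_{i<j}L_{ij}^{-1}\mathbb Z$. The sum of the coordinates maps $\Gamma$ onto $L^{-1}\mathbb Z$; let $\Gamma_0$ be its kernel. The points of $\Gamma$ with coordinate sum $s$ form a translate of $\Gamma_0$. We need one of them in the simplex $\{\sigma\ge0:\sum\sigma_{ij}=s\}$.

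Since $\Gamma_0$ is a direct summand of $\Gamma$, every nonzero integer functional on it has the form $\sum r_{ij}\sigma_{ij}$, with $r_{ij}\in L_{ij}\mathbb Z$ not all equal. The width of the simplex along this functional is $s(\max r_{ij}-\min r_{ij})\ge s\,\delta(\boldsymbol u)$. The flatness theorem completes the proof. ∎

### C. Combining the Two Ranges

We use two standard facts about successive minima in fixed dimension [18]. Their product is comparable to the covolume (Minkowski). Also, $\lambda_n(\Lambda)\lambda_1(\Lambda^*)=O(1)$ for a lattice $\Lambda$ of rank $n$ and its dual $\Lambda^*$ (Mahler).

**Lemma 8.** *Fix $v\ge4$ and $\eta=1/1000$. Let $u_1,\dots,u_v$ be independent and uniform on $\{1,\dots,D\}$. With probability tending to one as $D\to\infty$, they are distinct, $\lceil D^{3/2+2\eta}\rceil$ is a mixing time, and $\delta(\boldsymbol u)>D^{3/2+3\eta}$.*

*Proof.* A *relation* among some of the values is a nonzero integer vector orthogonal to them. Its *size* is its largest absolute entry. With probability $1-o(1)$:

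- (a) the values are distinct and at least $D^{1-\eta}$;
- (b) no three values have a relation of size at most $D^{1/2-\eta}$;
- (c) no four values have a relation of size at most $D^{1/5}$.

Statement (a) is immediate. For (b), a primitive vector of size $X$ is orthogonal to $O(D^2/X+D)$ triples, and there are $O(X^2)$ such vectors. The sum over $X\le D^{1/2-\eta}$ is $o(D^3)$. For (c), there are $O(D^{4/5})$ vectors, and each is a relation with probability at most $1/D$.

*The mixing time.* The relations among $u_i,u_j,u_k$, with zero, form a lattice of rank two and covolume $O(D)$. By (b), its second minimum is $O(D^{1/2+\eta})$. Let $h\in[0,u_k)$ be a multiple of $\gcd(u_i,u_j,u_k)$. The integer solutions of $n_iu_i+n_ju_j+n_ku_k=h$ form a translate of this lattice, and $(0,0,h/u_k)$ is a real solution. So some integer solution has size $O(D^{1/2+\eta})$, as required.

*The spread.* Suppose that a vector $(r_{ij})$ shows $\delta(\boldsymbol u)\le D^{3/2+3\eta}$. Since it is nonconstant, we may relabel so that $r_{12}\ne r_{13}$. For distinct $j,k\in\{1,2,3\}$ put

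$$b_{jk}=(r_{jk}-r_{j4})/u_j\in\mathbb Z .$$

By (a), $|b_{jk}|\le D^{1/2+4\eta}$. Also $b_{12}\ne b_{13}$. The identity $b_{jk}u_j-b_{kj}u_k=r_{k4}-r_{j4}$ gives

$$b_{jk}u_j\equiv b_{kj}u_k\pmod{u_4}. \tag{19}$$

Summing the same identity cyclically gives

$$(b_{12}-b_{13})u_1+(b_{23}-b_{21})u_2+(b_{31}-b_{32})u_3=0. \tag{20}$$

We count the quadruples that satisfy (a)–(c) and admit such a vector $b$. Sort them by $n=u_4$ and by the lattice

$$\Lambda=\mathbb Z(u_1,u_2,u_3)+n\mathbb Z^3 .$$

For each $n$, these lattices correspond to cyclic subgroups of $(\mathbb Z/n\mathbb Z)^3$. Their number is at most $\sum_{m\mid n}m^3/\varphi(m)=O(n^2D^\eta)$.

Fix a pair $(n,\Lambda)$ that arises from a quadruple satisfying (a)–(c). The set of $b$ satisfying (19) depends only on this pair. Each nonzero $(b_{jk},b_{kj})$ extends to a relation among $u_j,u_k,u_4$ of size $O(D^{1/2+5\eta})$. By (b) and planar packing, there are $O(D^{12\eta})$ such relations. So there are $O(D^{36\eta})$ choices of $b$.

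For each $b$ with $b_{12}\ne b_{13}$, equation (20) defines a plane $\Pi$. The dual lattice $\Lambda^*$ consists of the vectors $x/n$ with $x\in\mathbb Z^3$ and $x\cdot(u_1,u_2,u_3)\equiv0\pmod n$. By (a) and (c), every nonzero such $x$ has size at least $D^{1/5-\eta}/3$. Hence $\lambda_3(\Lambda)=O(D^{4/5+\eta})$, and there is a vector $w\in\Lambda\setminus\Pi$ of at most this length.

The translates of $\Lambda\cap\Pi\cap[1,D]^3$ by $jw$, for $0\le j\le D^{1/5-\eta}$, are disjoint. They lie in a cube of side $O(D)$. That cube contains $O(D^3/n^2)$ points of $\Lambda$, because $n\mathbb Z^3$ has index at most $n$ in $\Lambda$. So the plane accounts for $O(D^{3-1/5+\eta}/n^2)$ triples.

Multiplying the three bounds and summing over $n\le D$ gives $O(D^{4-1/5+38\eta})=o(D^4)$ quadruples. A union bound over the relabelings completes the proof. ∎

**Theorem 3.** *For every fixed $v\ge2$, the fraction of $v$-element subsets of $\{1,\dots,D\}$ that are exact menus tends to one as $D\to\infty$.*

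*Proof.* By Theorem 2 we may assume $v\ge4$. Sample the values as in Lemma 8 and fix an integer $G$. Since $\Pr(g_{ij}>G)\le\sum_{g>G}g^{-2}\le1/G$, we have $M\le M_0:=G!$ with probability at least $1-\binom v2/G$.

Suppose that this event and the conclusions of Lemma 8 hold, and put $T=\lceil D^{3/2+2\eta}\rceil$. Take any multiplicities and any feasible $K$. If $s\le\varepsilon_0/T$, Lemma 6 gives $s\in\mathcal S(\boldsymbol u)$. Otherwise $s\,\delta(\boldsymbol u)>\varepsilon_0D^\eta/2$. This exceeds $C_v$ for large $D$, so Lemma 7 applies. The menu is therefore exact. Let $D\to\infty$ and then $G\to\infty$. ∎

### D. The Formula and Its Complexity

**Theorem 4.** *Let the menu be exact, as it is in the cases given by Theorems 2 and 3. For every populated instance,*

$$K^\star=\min\Big\{K\in\mathbb Z:\ K-\sum_j\frac{o_j}{u_j}\in\sum_{i<j}\frac{\mathbb N}{\operatorname{lcm}(u_i,u_j)}\Big\},$$

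*and a pairwise scheduler attains $K^\star$. For fixed $v$, the optimum and an optimal grouping can be computed in time polynomial in the binary length of $(\boldsymbol u,\boldsymbol o)$.*

*Proof.* Exactness gives $K^\star\ge K_{\mathrm P}$, and Theorem 1 gives a pairwise scheduler on $K_{\mathrm P}$ channels. Problem (1) is an integer program with $\binom v2+1$ variables. Lenstra's algorithm [19] solves it in polynomial time for fixed $v$. The congruences (3) form a linear system over the integers and can also be solved in polynomial time. The grouping is specified by the number of full channels of each class and the contents of the $O(v^2)$ other channels. ∎

**Corollary 1.** *For an exact menu, every populated instance attains the load bound $\lceil\rho\rceil$ if and only if $L_{ij}=L$ for some $i\ne j$.*

*Proof.* If $L_{ij}=L$, then $\mathcal S(\boldsymbol u)=L^{-1}\mathbb N$. Otherwise $1/L\notin\mathcal S(\boldsymbol u)$. The numbers $1/u_j$ generate the group $L^{-1}\mathbb Z$, so some populated instance has $\lceil\rho\rceil-\rho=1/L$. That instance misses the bound. ∎

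## VII. Examples

The following table is obtained by evaluating Theorem 4. For a populated instance on one of these menus, $K^\star=\lceil\rho\rceil+1$ if $L(\lceil\rho\rceil-\rho)$ is listed in the last column. Otherwise $K^\star=\lceil\rho\rceil$.

| Menu | $L$ | Generators of $L\,\mathcal S(\boldsymbol u)$ | Exceptional values |
|---|---|---|---|
| 6, 10, 15 | 30 | 1 | none |
| 2, 3, 4, 5, 6 | 60 | 2, 3 | 1 |
| 3, 5, 7 | 105 | 3, 5, 7 | 1, 2, 4 |
| 5, 7, 9 | 315 | 5, 7, 9 | 1, 2, 3, 4, 6, 8, 11, 13 |

**Example 1 (a larger load can need fewer channels).** Let $\boldsymbol u=(3,5,7)$. The multiplicities $(4,6,10)$ have load $416/105$ and need five channels. The multiplicities $(3,7,11)$ have load $417/105$ and need only four. In the second case each class fills one channel. The remaining two sources of constraint 5 and four sources of constraint 7 share the fourth.

**Example 2 (some population hypothesis is necessary).** For $\boldsymbol d=(2,3,11)$ we have $1-\rho=1/22+1/33$, so $K_{\mathrm P}=1$. Yet one channel does not suffice. A transmission of the third source must have the first source on both sides, which leaves three consecutive slots without the second source.

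**Example 3 (not every menu of four values is exact).** Let sources $A,B,C,D,E$ have constraints $3,5,7,8,8$; compare the five-task instances in [12]. They can share one channel by repeating

$$A\ B\ D\ A\ C\ B\ A\ E\ D\ A\ B\ C\ A\ E .$$

The slack is $62/840$, while $840\,\mathcal S(\boldsymbol u)$ is generated by $15,21,24,35,40,56$. A representation of 62 can use at most one of $35,40,56$. Considering residues modulo 3, it must use 35 or 56. The remainder is then 27 or 6, and neither is a nonnegative combination of $15,21,24$.

Now add two full channels of each class. This gives the populated instance $\boldsymbol u=(3,5,7,8)$, $\boldsymbol o=(7,11,15,18)$, with $K^\star=9<K_{\mathrm P}$. So "three" cannot be replaced by "four" in Theorem 2, and Theorem 3 must allow exceptions.

## VIII. Conclusion

For populated instances, we have determined the minimum number of channels under AoI constraints for all menus with at most three maximal values, and for asymptotically almost all menus of any fixed size. In these cases, grouping at most two values on each channel is as good as any scheduler, and the optimum is the solution of a coin problem.

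Theorem 3 is asymptotic and does not decide whether a particular small menu is exact. In particular, the menus $\{2,\dots,10\}$ and $\{2,\dots,20\}$ simulated in [1] are not settled here. It remains open to characterize the exceptional menus, and to find the optimum for three values when some class has few sources.
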